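# The Efficiency Advantage That Unlicensed Access Needs When Users Are Heterogeneous

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator can license new bandwidth to cellular providers or leave part of it for free WiFi. Chen, Berry, Honig and Subramanian showed that, with identical $\alpha$-fair users and at least two providers, some bandwidth should be unlicensed as soon as WiFi has higher spectral efficiency than licensed small-cells. We determine how far this rule extends to users with unequal demands. We keep a common exponent $\alpha\in(0,1)$, equal licenses and market-clearing prices, and allow any distribution of demands that is bounded above and away from zero. In the worst case, the required ratio of spectral efficiencies rises from $1$ to
$$\Lambda^*=\alpha^{\alpha/(1-\alpha)}(1+\sqrt\alpha)^2,$$
which increases to $4/e$ as $\alpha\to1$. Below $\Lambda^*$ we construct a population for which every unlicensed band lowers social welfare, in every pure equilibrium and for any number of providers. At or above $\Lambda^*$, every population admits an unlicensed band that raises welfare under perfect competition, and in some equilibrium for any three or more providers. Under perfect competition we also find, in closed form, the spread of demands needed to defeat each smaller ratio.

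## I. Introduction

Licensed small-cells and unlicensed WiFi serve the same low-mobility users, and a spectrum regulator must divide bandwidth between them. Chen, Berry, Honig and Subramanian [1] studied this decision in a model where service providers (SPs) split their licenses between macro- and small-cells and charge per unit rate, while WiFi is free and shared equally.

Their answer depends on the ratio $\Lambda$ of WiFi to small-cell spectral efficiency. If $\Lambda<1$, all bandwidth should be licensed. If $\Lambda>1$ and there are at least two SPs, a suitable unlicensed band is strictly better, and it even achieves the efficient allocation.

All users in [1] have the same utility, so equal sharing is the right way to divide WiFi capacity among them. When demands differ, equal sharing gives too much to light users and too little to heavy users. WiFi then needs a larger technical advantage, and one might expect the required advantage to grow without bound as demands become more unequal.

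In this paper we show that it stays bounded, and we compute its worst-case value. Users have a common exponent $\alpha$ and arbitrary demand weights, bounded above and away from zero. SPs hold equal licenses and prices clear the market. Our results are as follows.

1. *A lower bound:* For every $\Lambda\in(1,\Lambda^*)$ there is a population for which any positive amount of unlicensed bandwidth is strictly worse than none. This holds for every number of SPs and every pure equilibrium. The regulator should then reject the more efficient technology altogether.

2. *A matching guarantee:* If $\Lambda\ge\Lambda^*$, then for every population some unlicensed band raises welfare under perfect competition. For every $N\ge3$, the same band raises welfare in some equilibrium with $N$ SPs. An advantage of $\Lambda^*+O(N^{-2})$ suffices for all pure equilibria. Since $\Lambda^*<4/e\approx1.472$, the threshold is below a 48% advantage for every $\alpha$.

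3. *Dependence on the spread of demands:* Under perfect competition we find the critical ratio of largest to smallest demand at which a given $\Lambda<\Lambda^*$ stops being sufficient. The corresponding examples also defeat admission control and randomized WiFi rates that ignore the users' demands.

Later work on the same macro-/small-cell market considers bandwidth requirements and investment costs [2], [3]. The closest study of unlicensed access with unequal users is that of Nguyen et al. [4]. They use a congestion-cost model with up to two user classes and show that additional unlicensed spectrum can lower welfare, because incumbents raise prices. Here total bandwidth is fixed, the demand distribution is arbitrary, and the loss persists under perfect competition. We know of no earlier distribution-free threshold for the licensed/unlicensed decision with unequal demands.

The sorting of light users into a free service of uniform quality is familiar from public economics [5]. Kang and Watt [6] characterize when a public program improves on a private market. Their planner has the same technology as the market and seeks redistribution, whereas ours has a better technology, cannot charge for it, and maximizes total utility.

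Two of our tools are adapted from earlier work. We select an equilibrium with a version of the Cournot objective of Bergstrom and Varian [7]; existence of symmetric Cournot equilibria without concavity is classical [8]. Our bounds on populations follow the logarithmic-derivative method of oscillation theory [9, Ch. XI].

Section II gives the model and Section III describes its equilibria. Section IV reduces the welfare comparison to an extremal problem over populations and solves it. Section V states the main theorems, and Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. Network Model

A regulator has bandwidth $B$. It leaves $B_U\in[0,B)$ unlicensed and divides the rest equally among $N$ SPs. One unit of bandwidth supplies rate $1$ in macro-cells, $\lambda_S>1$ in small-cells and $\lambda_U$ in WiFi. As in [1], these spectral efficiencies include the effect of deployment density. Put $\Lambda=\lambda_U/\lambda_S$ and $C_U=\lambda_UB_U$.

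We measure bandwidth in units of small-cell rate. The total and licensed amounts are then
$$X_0=\lambda_SB,\qquad X=X_0-C_U/\Lambda .$$
SP $i$ assigns $x_i$ units to small-cells and $y_i=X/N-x_i$ units to macro-cells. The totals are $x$ and $y=X-x$.

Users are non-atomic. Mobile users need macro-cells, while each fixed user chooses one of the three services.

### B. User Optimization

Fix $\alpha\in(0,1)$. A user of *weight* $w$ has utility
$$u_w(r)=\frac{w^\alpha r^{1-\alpha}}{1-\alpha}.$$
The model of [1] has $w=1$ for all users. At price $p$ the user buys rate $wq$, where $q=p^{-1/\alpha}$ is called the *level*. Its net payoff is $V_w(q)=\frac{\alpha}{1-\alpha}wq^{1-\alpha}$.

The fixed users form a *population* $\mu$, which is a finite nonzero measure on weights with compact support in $(0,\infty)$. Its *spread* is the ratio of its largest to its smallest weight.

A mobile user of weight $w$ values bandwidth as a small-cell user of weight $w\lambda_S^{1-1/\alpha}$ would. We always use these adjusted weights for mobile users and denote their total by $A\in(0,\infty)$. Let $\Omega=A+\int w\,d\mu$, and define
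$$\kappa=\alpha^{1/(1-\alpha)},\qquad a=\alpha/\kappa=\kappa^{-\alpha},\qquad z=C_U/\kappa .$$

A fixed user prefers a free rate $r$ to licensed service at level $q$ when $w$ is below the *cutoff* $t=r/(\kappa q)$. If a mass $K$ uses WiFi, then $r=C_U/K$. For $C_U>0$, user association is therefore described by
$$\mu(w<t)\le K\le\mu(w\le t),\qquad tKq=z. \tag{1}$$
Let $G$ be the total weight of the remaining fixed users. Their demand is $D(q)=qG$.

### C. Market Model

For identical users, [1] proves that the pricing stage clears the market. We adopt market clearing as the pricing rule.

Let $P(x)$ be the price at which fixed users demand $x$, with $P(0)$ defined as a limit. Let $Q(y)=(A/y)^\alpha$ be the price per unit of bandwidth at which mobile users demand $y$. There are two cases.

1. *Separate service:* If $P(x)\le\lambda_SQ(y)$, the small- and macro-cell prices are $p_S=P(x)$ and $p_M=\lambda_SQ(y)$.
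2. *Mixed service:* Otherwise some fixed users join macro-cells, and a common price $p_S=p_M$ clears the pooled capacity $x+y/\lambda_S$.

### D. Service Provider Optimization

SP $i$ chooses $x_i\in[0,X/N]$ to maximize its revenue $x_ip_S+y_ip_M/\lambda_S$, where the last term is zero if $y_i=0$. An *equilibrium* is a pure Nash equilibrium of this game.

Under *perfect competition*, written $N=\infty$, bandwidth has the same price in both tiers. The equilibrium is then given by the unique level $q$ with
$$qA+D(q)=X. \tag{2}$$
Social welfare $\mathrm{SW}$ is the total utility of all users.

## III. User Association and Bandwidth Allocation

With unequal users an SP's revenue need not be concave. The following two results replace the concavity arguments of [1].

**Lemma 1 (User Association).** *For $C_U>0$ and each $q>0$, (1) has a unique solution. Both $K$ and $t$ are nonincreasing and locally Lipschitz in $q$. The function $P$ is continuous and strictly decreasing, $x^\alpha P(x)$ is nondecreasing, and $(x+z)^\alpha P(x)$ is nonincreasing.*

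For $C_U=0$ we have $P(x)=(G/x)^\alpha$ with $G$ constant, so the statements about $P$ still hold for $x>0$.

Let $R(x)$ be the total revenue of the SPs, and let $\Delta(x)=p_S-p_M/\lambda_S$. Define
$$\Phi(x)=R(x)+(N-1)\int_0^x\Delta(\xi)\,d\xi .$$

**Proposition 1 (Nash Equilibrium).** *Let $N$ be finite.*

1. *The function $\Phi$ has a maximizer $x$ on $[0,X]$, and $x_i=x/N$ is an equilibrium.*
2. *Every equilibrium has $x<X$, separate service and $P(x)\le Q(y)$. If $x>0$, then*
$$\rho:=\frac{Q(y)}{P(x)}\le1+\frac{\alpha z}{(N-\alpha)(x+z)}. \tag{3}$$

If $B_U=0$, then $\rho=1$, so all users buy at level $X_0/\Omega$. For every $N$, the all-licensed welfare is therefore
$$\mathrm{SW}_0=\Omega^\alpha X_0^{1-\alpha}/(1-\alpha).$$

## IV. The Yield of an Unlicensed Band

Substitution shows that a user's gain from taking a free rate $r$ instead of buying at level $q$ is
$$u_w(r)-V_w(q)=q^{-\alpha}r\,g\Big(\ln\frac{r}{\kappa wq}\Big),\qquad g(\tau)=a\,\frac{e^{-\alpha\tau}-e^{-\tau}}{1-\alpha}. \tag{4}$$
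Thus $g$ is the gain as a fraction of the market value of the rate. It rises from $g(0)=0$ to its maximum $1$ at $\tau=\ln(1/\kappa)$, and then decreases to $0$. Users near the cutoff gain little because they are almost indifferent. Users far below it gain little because they have little use for the rate.

For the cutoff $e^s$, put
$$M(s)=\mu(w<e^s),\qquad Y(s)=\int_{w<e^s}g(s-\ln w)\,d\mu .$$
The *yield* of the population is $\eta(\mu)=\sup_{M(s)>0}Y(s)/M(s)$. Identical users have yield $1$.

**Lemma 2 (Welfare Comparison).**

1. *If $M(s)>0$, there is a $B_U\in(0,B)$ whose perfectly competitive equilibrium has cutoff $e^s$. With $q$ its level,*
$$\mathrm{SW}-\mathrm{SW}_0\ge q^{-\alpha}C_U\Big(\frac{Y(s)}{M(s)}-\frac1\Lambda\Big). \tag{5}$$
2. *Suppose $X_0=\Omega$. Every allocation that uses at most $X$ units of licensed bandwidth satisfies*
$$\mathrm{SW}-\mathrm{SW}_0\le\int_{\text{WiFi users}}r\,g\Big(\ln\frac r{\kappa w}\Big)-\frac{C_U}{\Lambda}. \tag{6}$$

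We therefore ask how small the yield can be. For the power law $M(s)=e^{\gamma s}$, integration gives $Y/M=1/\Lambda_\gamma$, where
$$\Lambda_\gamma=\frac{(1+\gamma)(\alpha+\gamma)}{a\gamma},\qquad \min_{\gamma>0}\Lambda_\gamma=\Lambda_{\sqrt\alpha}=\frac{(1+\sqrt\alpha)^2}{a}=\Lambda^*.$$
Both very fast and very slow growth give a poor ratio. However, for a compactly supported population, the growth rate of $Y$ starts out infinite and ends up negative. The next result uses the fact that it cannot skip the rates in between.

**Proposition 2 (A Good Cutoff).** *For every population and every $\gamma>0$, there is an $s^*$ with $M(s^*)>0$ and $Y(s^*)/M(s^*)>1/\Lambda_\gamma$. Moreover,*
$$\int_{w<t}(w/t)^\alpha\,d\mu\ge\frac{\gamma}{\gamma+\alpha}\,\mu(w<t)\qquad\text{for all }0<t\le e^{s^*}. \tag{7}$$

Hence $\eta(\mu)>1/\Lambda^*$ for every population. To see that this is tight, fix $\Lambda\in(1,\Lambda^*)$ and let $\tau_1<\tau_2$ be the two solutions of $g(\tau)=1/\Lambda$. Put
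$$b=\frac{a\Lambda-1-\alpha}{2},\qquad \omega=\sqrt{\alpha-b^2},\qquad v=\Lambda g'(\tau_1).$$
Here $0<b<\sqrt\alpha$, because $a\ge e^\alpha>1+\alpha$ and $\Lambda<\Lambda^*$. Define
$$L(\Lambda)=\begin{cases}\tau_2-\tau_1,&\tau_2\le2\tau_1,\\[4pt] \tau_1+\dfrac2\omega\arctan\dfrac{v-b}{\omega},&\tau_2>2\tau_1.\end{cases} \tag{8}$$

**Proposition 3 (Extremal Populations).** *The function $L$ is continuous on $(1,\Lambda^*)$. Some population of spread $e^{L(\Lambda)}$ has yield at most $1/\Lambda$. Every population of smaller spread has yield greater than $1/\Lambda$.*

In the first case of (8), the extremal population has two types. In the second, it has a light type, a gap, a continuum of types, and an atom at the top.

## V. Unlicensed Bandwidth and Social Welfare

We begin with the lower bound.

**Theorem 1 (No Unlicensed Band Helps).** *Let $1<\Lambda<\Lambda^*$ and $A>0$. There is a population such that, for every $N\in\{1,2,\dots,\infty\}$ and all $B>B_U>0$, every equilibrium has $\mathrm{SW}<\mathrm{SW}_0$.*

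The example adds to an extremal population a small mass of very heavy users, who carry most of the traffic. They keep prices almost constant unless the unlicensed band is wastefully large.

Since $\Lambda>1$, a planner who could assign rates directly would exceed $\mathrm{SW}_0$ by using WiFi in place of small-cells. So in this example no split achieves the efficient allocation, in contrast with [1].

The next theorem shows that the range of $\Lambda$ in Theorem 1 cannot be enlarged.

**Theorem 2 (Sufficient Advantage).** *Fix any population, $A>0$ and $B>0$.*

1. *If $\Lambda\ge\Lambda^*$, there is a $B_U\in(0,B)$ with $\mathrm{SW}>\mathrm{SW}_0$ under perfect competition. For every finite $N\ge1+\sqrt\alpha+\alpha$, and so for every $N\ge3$, the same $B_U$ gives $\mathrm{SW}>\mathrm{SW}_0$ in some equilibrium.*
2. *For finite $N$, this $B_U$ gives $\mathrm{SW}>\mathrm{SW}_0$ in every equilibrium if*
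$$\frac1\Lambda\le\frac1{\Lambda^*}-\frac{a}{2(N-\alpha)^2}.$$
3. *If $N=2$ and $\Lambda\ge\frac{2-\alpha}{a(1-\alpha)}$, then some $B_U\in(0,B)$ gives $\mathrm{SW}>\mathrm{SW}_0$ in some equilibrium.*

Part 1 also covers $N=2$ when $\alpha\le(3-\sqrt5)/2$. The size of the band depends on the population. Under perfect competition, the gain is at least $\Lambda/\Lambda^*-1$ times the market value of the bandwidth set aside. It may still be a small fraction of total welfare.

The threshold increases with $\alpha$, since
$$\frac{d\ln\Lambda^*}{d\alpha}=\frac{\ln\alpha+\alpha^{-1/2}-\alpha^{1/2}}{(1-\alpha)^2}>0 .$$
It tends to $1$ for linear utility ($\alpha\to0$) and to $4/e$ for logarithmic utility ($\alpha\to1$).

Finally, we bound the spread and allow the regulator more control over WiFi. A *weight-blind access rule* offers each fixed user a free rate drawn independently of its weight. The user either accepts the offer or buys licensed service, and the accepted rates must total at most $C_U$. Equal sharing, rate caps and random admission are examples.

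**Theorem 3 (Critical Spread).** *Assume perfect competition and $1<\Lambda<\Lambda^*$.*

1. *If the spread is less than $e^{L(\Lambda)}$, then some $B_U\in(0,B)$ gives $\mathrm{SW}>\mathrm{SW}_0$.*
2. *For every $H>e^{L(\Lambda)}$ there is a population of spread at most $H$ such that, for all sufficiently large $A$, every $B_U\in(0,B)$ gives $\mathrm{SW}<\mathrm{SW}_0$. This remains true under every weight-blind access rule.*

For $\alpha=1/2$, where $\Lambda^*\approx1.457$, formula (8) gives the following approximate values.

| Advantage $\Lambda$ | 1.05 | 1.1 | 1.2 | 1.3 | 4/3 | 1.4 |
|---|---|---|---|---|---|---|
| Critical spread $e^{L(\Lambda)}$ | 2.4 | 3.6 | 9.2 | 43 | 100 | 3500 |

Thus a tenfold range of demands can already cancel a 20% advantage in spectral efficiency.

## VI. Conclusion

With identical users and competing SPs, any efficiency advantage justifies an unlicensed band. With unequal demands, the advantage needed in the worst case is exactly $\Lambda^*$. This holds under perfect competition, and for the best equilibrium with three or more SPs.

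Some restriction on nearly idle users is necessary for such a threshold. The measure $\mu(w<t)=t^\epsilon$ on $(0,1]$ has yield at most $a\epsilon/((1-\alpha)(\alpha+\epsilon))$, since $g(\tau)\le ae^{-\alpha\tau}/(1-\alpha)$. This tends to zero with $\epsilon$.

We have not determined the exact threshold for a monopoly, for a duopoly with $\alpha>(3-\sqrt5)/2$, or for the worst equilibrium at finite $N$. Users with different exponents $\alpha$ are also outside our analysis.

## Appendix A: Proof of Lemma 1

The pairs $(t,K)$ with $K>0$ that satisfy the inequalities in (1) form the graph of the distribution function of $\mu$, with its jumps filled in. Along this continuous curve both coordinates are nondecreasing, and $tK$ increases strictly from $0$ to $\infty$. So (1) has a unique solution, and $K$ and $t$ are nonincreasing in $q$.

Since $\ln K+\ln t=\ln z-\ln q$, both logarithms are $1$-Lipschitz in $\ln q$. In particular, $0\le-K'\le K/q$ almost everywhere.

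Let $J$ be the integral of $w^\alpha$ over WiFi users. The users who leave WiFi between two levels have weights between the two cutoffs. Hence $G$ and $J$ are locally Lipschitz, with
$$dG=-t\,dK,\qquad dJ=t^\alpha\,dK. \tag{9}$$
It follows that $D'=G-qtK'$ lies between $G=D/q$ and $G+tK=(D+z)/q$. Therefore $D/q$ is nondecreasing and $(D+z)/q$ is nonincreasing.

The demand $D$ vanishes for small $q$, and once positive it increases strictly to infinity. Substituting $x=D(q)$ and $P=q^{-\alpha}$ gives the claims. ∎

## Appendix B: Proof of Proposition 1

**1. Existence.** Mixed service holds on a possibly empty interval $[0,x_0)$. There $\Delta=(1-1/\lambda_S)p_S$, which decreases because pooled capacity increases with $x$. On $[x_0,X)$ we have $\Delta=P(x)-Q(X-x)$. The prices agree at the boundary, so $\Delta$ is continuous and strictly decreasing.

Since $\alpha<1$, the function $\Delta$ is integrable and $yQ(y)\to0$ as $y\to0$. Thus $\Phi$ is continuous on $[0,X]$ and has a maximizer $x$.

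Start from $x_i=x/N$, and let one SP deviate so that the total becomes $x'$. It then holds $x'/N+(1-1/N)(x'-x)$ units in small-cells. Its change in revenue, multiplied by $N$, is
$$R(x')-R(x)+(N-1)(x'-x)\Delta(x')\le\Phi(x')-\Phi(x)\le0 .$$
The first inequality holds because $\Delta$ is decreasing. A deviation to $x'=X$ is possible only for $N=1$, when the term containing $\Delta$ is absent.

**2. Every equilibrium has $x<X$ and separate service.** If $x=X$, moving a small amount $\delta$ to macro-cells earns $A^\alpha\delta^{1-\alpha}$ and loses at most $\delta P(X)$. This is profitable.

Under mixed service, SP $i$ has capacity $C_i=x_i+y_i/\lambda_S$ out of a total $C$, and earns $(C_i/C^\alpha)\,C^\alpha p_S$. Pooled demand divided by $q$ is nondecreasing, so $C^\alpha p_S$ is nondecreasing in $C$. An SP with $y_i>0$ can raise $C_i$ and $C$ by the same small amount. This strictly increases $C_i/C^\alpha$, and hence its revenue.

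**3. Price bounds.** An SP with the smallest $x_i$ has $x_i\le x/N$ and $y_i\ge y/N>0$. Increasing $x_i$ preserves separate service. For $x>0$, Lemma 1 gives $P(x+\delta)\ge P(x)(x/(x+\delta))^\alpha$. As the deviation is unprofitable, letting $\delta\to0$ yields
$$P\,(1-\alpha x_i/x)\le Q\,(1-\alpha y_i/y).$$
For $x=0$, continuity gives the same inequality with $P$ on the left. In both cases $P\le Q$.

Since $P<\lambda_SQ$, small decreases in $x$ also preserve separate service. If $x>0$, an SP with the largest $x_i$ has $x_i\ge x/N$ and $y_i\le y/N$. Using $P(x-\delta)\ge P(x)((x+z)/(x+z-\delta))^\alpha$, we obtain
$$Q\Big(1-\frac\alpha N\Big)\le Q\Big(1-\frac{\alpha y_i}y\Big)\le P\Big(1-\frac{\alpha x_i}{x+z}\Big)\le P\Big(1-\frac{\alpha x}{N(x+z)}\Big).$$
This is (3). ∎

## Appendix C: Proof of Lemma 2

Fix any level $q$. A licensed user consuming $r$ units has $u_w(r)\le V_w(q)+q^{-\alpha}r$, with equality at $r=wq$. Sum this over licensed users, and use (4) for WiFi users. Since $X=X_0-C_U/\Lambda$,
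$$\mathrm{SW}\le\Big[\frac{\alpha\Omega q^{1-\alpha}}{1-\alpha}+q^{-\alpha}X_0\Big]+q^{-\alpha}\Big[\int_{\text{WiFi users}}r\,g\Big(\ln\frac r{\kappa wq}\Big)-\frac{C_U}\Lambda\Big]. \tag{10}$$
Equality holds in a perfectly competitive equilibrium with level $q$. The first bracket is minimized at $q=X_0/\Omega$, where it equals $\mathrm{SW}_0$. Taking $q=X_0/\Omega=1$ proves (6).

For part 1, set $t=e^s$, $K=M(s)$ and $G=\int_{w\ge t}w\,d\mu$, and choose
$$q=\frac{X_0}{A+G+\kappa tK/\Lambda},\qquad C_U=\kappa tKq .$$
Then (1) and (2) hold, with $C_U>0$ and $X>0$. The integral in (10) equals $C_UY(s)/M(s)$, and the first bracket is at least $\mathrm{SW}_0$. This proves (5). ∎

## Appendix D: Proof of Proposition 2

The function $g$ solves
$$f''+(1+\alpha)f'+\alpha f=0, \tag{11}$$
with $g(0)=0$ and $g'(0)=a$. Integration and direct calculation give, respectively,
$$g'(\tau)+(1+\alpha)g(\tau)+\alpha\int_0^\tau g=a,\qquad g'(\tau)+g(\tau)=ae^{-\alpha\tau}. \tag{12}$$

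Let $e^{s_0}$ be the smallest weight in the support. The function $Y$ is Lipschitz, with left derivative $Y'(s)=\int_{w<e^s}g'(s-\ln w)\,d\mu$. This derivative is left-continuous, and its right limit is $Y'(s)+a\mu(\{e^s\})$. So it can only jump upward. Integrating (12) against $\mu$ gives
$$aM=Y'+(1+\alpha)Y+\alpha\int_{s_0}^sY,\qquad a\int_{w<e^s}(we^{-s})^\alpha d\mu=Y'+Y. \tag{13}$$

Just above $s_0$ we have $Y'>\gamma Y$, because $g'>\gamma g$ near zero. For large $s$ we have $Y'<0$. Thus
$$s^*=\inf\{s>s_0:Y'(s)\le\gamma Y(s)\}$$
is finite and exceeds $s_0$. Since $Y'$ is left-continuous and has no downward jumps, $Y'(s^*)=\gamma Y(s^*)$.

On $(s_0,s^*]$ the function $Ye^{-\gamma s}$ is positive and increasing, so $\int_{s_0}^sY<Y(s)/\gamma$. By (13),
$$aM<Y'+(1+\alpha+\alpha/\gamma)Y\qquad\text{on }(s_0,s^*]. \tag{14}$$
At $s^*$ the right side is $a\Lambda_\gamma Y$, which proves the first claim.

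Since $Y'\ge\gamma Y$ on this interval, the right side of (14) is at most $(1+\alpha/\gamma)(Y'+Y)$. The second identity in (13) now gives (7). For $t\le e^{s_0}$, both sides of (7) vanish. ∎

## Appendix E: Proof of Proposition 3

We describe populations by their log-weights. Translating these does not change the yield. Write $c=1/\Lambda$ and $L=L(\Lambda)$.

A nonzero solution of (11) is a combination of $e^{-\alpha\tau}$ and $e^{-\tau}$, so it has at most one critical point. If its value there is positive, then its second derivative is negative, and the point is its global maximum.

**1. An auxiliary solution.** Let $\bar v=2b-v$. The first identity in (12), taken at $\tau_1$, gives $\bar v=\alpha\Lambda\int_0^{\tau_1}g>0$. The solution of (11) with $f(0)=1$ and $f'(0)=\bar v$ is
$$f=\big(g'+(1+\alpha+\bar v)g\big)/a .$$
It satisfies $f(\tau_1)=c(v+1+\alpha+\bar v)/a=1$. Its only critical point therefore lies in $(0,\tau_1)$, and
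$$f>1\text{ on }(0,\tau_1),\qquad f'(\tau_1)<0. \tag{15}$$

Comparing initial values gives $g(\tau_1+\tau)/c=f(\tau)+(v-\bar v)g(\tau)/a$. Taking $\tau=\tau_1$ shows that $v-b$ has the sign of $g(2\tau_1)-c$, which is the sign of $\tau_2-2\tau_1$. The two formulas in (8) thus agree when $\tau_2=2\tau_1$, so $L$ is continuous.

**2. The case $\tau_2\le2\tau_1$.** Put mass $1$ at $0$ and mass $h=-g'(\tau_2)/g'(\tau_1)>0$ at $L$. For $0<s\le L\le\tau_1$ we have $Y=g(s)\le c=cM$.

For $s>L$, the function $Y=g(s)+hg(s-L)$ solves (11). It has a critical point at $\tau_2$, with value $c(1+h)=cM$. Hence $Y\le cM$ everywhere.

If a population has spread less than $e^L$, choose $s$ so that $s-\ln w\in(\tau_1,\tau_2)$ for all its weights. Then $Y(s)>cM(s)$.

**3. Construction when $\tau_2>2\tau_1$.** Let $\varphi=\arctan((v-b)/\omega)>0$ and $\ell=2\varphi/\omega$, so that $L=\tau_1+\ell$. Define
$$E(\theta)=e^{b\theta}\,\frac{\cos(\omega\theta-\varphi)}{\cos\varphi},\qquad0\le\theta\le\ell .$$
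Then $E>0$, $E(0)=1$ and $E''-2bE'+\alpha E=0$. The ratio $E'/E=b-\omega\tan(\omega\theta-\varphi)$ decreases from $v$ to $\bar v>0$.

Let $\mu_0$ have mass $1$ at $0$ and density $E'(s-\tau_1)>0$ on $[\tau_1,L]$. Denote its two functions by $M_0$ and $Y_0$.

- On $(0,\tau_1]$ we have $M_0=1$ and $Y_0=g\le c$.
- On $[\tau_1,L]$ we have $M_0(s)=E(s-\tau_1)$. By (13), $Y_0''+(1+\alpha)Y_0'+\alpha Y_0=aM_0'$, with initial values $c$ and $cv$. The function $cE(s-\tau_1)$ solves the same problem, because $c(2b+1+\alpha)=a$. Hence $Y_0=cM_0$.
- Beyond $L$ we have $M_0=E(\ell)$, and $Y_0$ solves (11). Thus $Y_0(L+\tau)=cE(\ell)f(\tau)$.

Now add mass $hE(\ell)$ at $L$, where $h=-cf'(\tau_1)/g'(\tau_1)>0$. Nothing changes for $s\le L$. For $\tau>0$,
$$M(L+\tau)=E(\ell)(1+h),\qquad Y(L+\tau)=E(\ell)\big(cf(\tau)+hg(\tau)\big).$$
The last function solves (11) and has a critical point at $\tau_1$, with value $cM$. So the resulting population has spread $e^L$ and yield at most $c$.

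**4. Optimality when $\tau_2>2\tau_1$.** By step 3 and (15), the function $F=Y_0-cM_0$ vanishes on $[\tau_1,L]$ and is positive on $(L,L+\tau_1)$.

Let $\mu$ have spread less than $e^L$. Translate it so that its log-weights lie in $(0,L)$ and the smallest lies in $(0,\tau_1)$. By Fubini's theorem,
$$\int(Y-cM)(L+\tau_1-\theta)\,d\mu_0(\theta)=\int F(L+\tau_1-\xi)\,d\mu(\xi),$$
since both sides integrate $g(L+\tau_1-\theta-\xi)-c$ over $\theta+\xi<L+\tau_1$. The right side is positive. Hence $Y(s)>cM(s)$ for some $s$. ∎

## Appendix F: Proof of Theorems 1 and 3

Part 1 of Theorem 3 follows from Proposition 3 and (5). We prove the two negative statements.

**1. A common estimate.** Choose $\Lambda'\in(\Lambda,\Lambda^*)$. For Theorem 3, use the continuity of $L$ to ensure $e^{L(\Lambda')}\le H$. Let $\mu$ be the population of Proposition 3 for $\Lambda'$, and put $\epsilon=(1/\Lambda-1/\Lambda')/2$. By uniform continuity there is a $\delta>0$ such that
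$$g(\tau+\theta)\le g(\tau)+\epsilon\qquad\text{for }\tau\ge0,\ |\theta|\le\delta .$$

Scaling all bandwidths scales all equilibrium rates by the same factor. We may therefore assume $X_0=\Omega$ in each market below.

*Claim: if $C_U>0$, all WiFi users belong to $\mu$, and the small-cell level satisfies $|\ln q|\le\delta$, then $\mathrm{SW}<\mathrm{SW}_0$.*

Among users offered a rate $r>0$, those who accept are the users with $w<t=r/(\kappa q)$ and possibly some with $w=t$. Offers are independent of weights and $g(0)=0$. So the mean of $g(\ln(t/w))$ over the accepting users is at most $\eta(\mu)\le1/\Lambda'$. Since $\ln(r/(\kappa w))=\ln(t/w)+\ln q$, inequality (6) gives
$$\mathrm{SW}-\mathrm{SW}_0\le(1/\Lambda'+\epsilon-1/\Lambda)\,C_U=-\epsilon C_U,$$
which proves the claim.

Let $U$ be the total utility of WiFi users. By (4) and (6) we also have
$$\mathrm{SW}-\mathrm{SW}_0\le U-C_U/\Lambda. \tag{16}$$

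**2. Part 2 of Theorem 3.** Under any access rule, Hölder's inequality gives $U\le(\int w\,d\mu)^\alpha C_U^{1-\alpha}/(1-\alpha)$. So the right side of (16) is negative when $C_U$ exceeds a constant $C_0$ independent of $A$.

For $C_U\le C_0$, market clearing gives $q=(\Omega-C_U/\Lambda)/(A+G)$, with $0\le G\le\int w\,d\mu$. This tends to $1$ uniformly as $A\to\infty$, and the claim applies.

**3. Theorem 1.** Keep $A$ fixed. Add to $\mu$ a mass $h^{-(1+\alpha)/2}$ of users of weight $h$, where $h$ is large. Their total weight is $h^{(1-\alpha)/2}\to\infty$. The total mass $N_f$ of fixed users and their mean value $\bar J$ of $w^\alpha$ remain bounded.

WiFi serves the lightest fixed users at the common rate $C_U/K$, so
$$U\le N_f^\alpha\,\bar J\,C_U^{1-\alpha}/(1-\alpha).$$
By (16) we may again assume $C_U\le C_0$, with $C_0$ independent of $h$. All limits below are as $h\to\infty$, uniformly over $N$, over $C_U\in(0,C_0]$ and over equilibria.

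Let $q$ be the small-cell level and let $q_M=y/A$. Proposition 1 gives $q\ge q_M$, and equality holds if $N=\infty$. From
$$\Omega-C_U/\Lambda=q_MA+qG\le q\,\Omega$$
we get $q\ge1-o(1)$. Hence $tK=z/q$ is bounded.

If $t\ge h$, all of $\mu$ would use WiFi, and $tK$ would be at least $h$ times the mass of $\mu$. This is impossible for large $h$. So all the added users are in small-cells. Consequently $x\to\infty$ and $A+G\ge\Omega-\int w\,d\mu$, which gives
$$q_M\le\Omega/(A+G)\le1+o(1).$$
By (3), $(q/q_M)^\alpha\le1+\alpha z/((1-\alpha)x)\to1$. Thus $q\to1$, and the claim applies once $h$ is large enough. ∎

## Appendix G: Proof of Theorem 2

**1. Choice of the band.** Take $\gamma=\sqrt\alpha$ for parts 1 and 2, and $\gamma=\alpha/(1-\alpha)$ for part 3. In each case the hypothesis implies $\Lambda\ge\Lambda_\gamma$.

Let $s^*$ be given by Proposition 2, and choose $B_U$ by Lemma 2. Use the subscript $c$ for the resulting perfectly competitive equilibrium. Then
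$$\mathrm{SW}_c-\mathrm{SW}_0>q_c^{-\alpha}C_U\,(1/\Lambda_\gamma-1/\Lambda)\ge0. \tag{17}$$
This settles $N=\infty$.

**2. Comparison with finite $N$.** Keep $B_U$ fixed, and let $x_e$ be the small-cell total in an equilibrium. Proposition 1 gives $\Delta(x_e)\le0$. Either $x_c=0$ or $\Delta(x_c)=0$, so $x_e\ge x_c$. If they are equal, the allocations coincide and we are done.

Otherwise, raise the small-cell level $q$ from $q_c$ until $x=D(q)$ reaches $x_e$, giving $X-x$ to mobile users. The allocation does not change while $D(q)=0$. Elsewhere $P=q^{-\alpha}\le q_c^{-\alpha}\le Q$, so service is separate. All the quantities below are Lipschitz along this path by Appendix A.

Put $dT=q^{1-\alpha}dG\ge0$ and $m=J/(Kt^\alpha)$. From $x=qG$ and $xP=q^{1-\alpha}G$ we get
$$d(xP)=(1-\alpha)P\,dx+\alpha\,dT .$$
Also $d(yQ)=-(1-\alpha)Q\,dx$. Hence $dR=(1-\alpha)\Delta\,dx+\alpha\,dT$.

Licensed users have total utility $R/(1-\alpha)$, and WiFi users have $U=r^{1-\alpha}J/(1-\alpha)$. Using $r=C_U/K=\kappa tq$ and (9), we have $r^{1-\alpha}t^\alpha dK=-\alpha\,dT$. Therefore
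$$dU=\alpha m\,dT-\frac{\alpha}{1-\alpha}\,dT .$$
Combining these identities gives
$$d\,\mathrm{SW}=\Delta\,dx+\alpha m\,dT,\qquad d\Phi=(N-\alpha)\Delta\,dx+\alpha\,dT. \tag{18}$$

**3. Parts 1 and 3.** Along the path $t\le e^{s^*}$, and $m$ is the mean of $(w/t)^\alpha$ over WiFi users. Users at the cutoff contribute $1$ to this mean, so (7) gives $m\ge\gamma/(\gamma+\alpha)$.

This bound is $1/(1+\sqrt\alpha)$ in part 1 and $1/(2-\alpha)$ in part 3. In both cases $m\ge1/(N-\alpha)$, and (18) gives $d\,\mathrm{SW}\ge d\Phi/(N-\alpha)$.

Take the equilibrium that maximizes $\Phi$. It satisfies
$$\mathrm{SW}_e-\mathrm{SW}_c\ge\frac{\Phi(x_e)-\Phi(x_c)}{N-\alpha}\ge0,$$
and (17) completes the proof of these parts.

**4. Part 2.** Take any equilibrium with $x_e>x_c$. Let $P_e\le q_c^{-\alpha}$ be its small-cell price and $\rho$ its ratio in (3). For $x\in[x_c,x_e]$ we have $Q(X-x)\le\rho P_e$, and Lemma 1 gives
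$$P(x)\ge P_e\Big(\frac{x_e+z}{x+z}\Big)^\alpha\ge P_e\Big(1+\alpha\,\frac{x_e-x}{x_e+z}\Big).$$
These give a linear lower bound on $\Delta$. Integrating its negative part, and using (18) and (3),
$$\mathrm{SW}_e-\mathrm{SW}_c\ge\int_{x_c}^{x_e}\Delta\,dx\ge-\frac{P_e(\rho-1)^2(x_e+z)}{2\alpha}\ge-\frac{P_e\,\alpha z}{2(N-\alpha)^2}.$$
Since $\alpha z=aC_U$, adding (17) yields
$$\mathrm{SW}_e-\mathrm{SW}_0>q_c^{-\alpha}C_U\Big(\frac1{\Lambda^*}-\frac1\Lambda-\frac a{2(N-\alpha)^2}\Big)\ge0 .$$
∎
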